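# Four active bins are necessary and sufficient for optimal bounded space bin packing with rational resource augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In resource augmented bin packing, an on-line algorithm with bins of size $b\ge1$ is compared with an optimal packing into bins of size 1. Csirik and Woeginger determined the infimum $\rho(b)$ of the asymptotic competitive ratios of bounded space algorithms. Epstein and Kleiman attained $\rho(b)$ with three active bins, by repacking their contents. We prove that repacking cannot be removed from their theorem: for every rational $b\ge1$, deterministic algorithms with three active bins and no repacking have ratios bounded away from $\rho(b)$. One more bin replaces repacking altogether. For every given real $b\ge1$, we construct an algorithm with four active bins and no repacking whose ratio is exactly $\rho(b)$. In particular, four is the least number of active bins with which a deterministic algorithm without repacking attains the classical bound $1.69103\ldots$ of Lee and Lee. The lower bound does not extend to all real $b$. For every integer $N\ge20$, Best Fit with two active bins attains $\rho(b)$ on all of $[N,N+1)$ except a set of measure at most $5/N$.

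## 1 Introduction

**Problem definition.** A list $L$ of items is revealed one item at a time. Each item must be placed in a bin of capacity 1 before the next is seen, and the goal is to use few bins. A bin is *active* from the time it gets its first item until the algorithm *closes* it, after which it accepts nothing more. An algorithm *has $k$ active bins* if at most $k$ bins are ever active together. So when $k$ bins are active, it must close one before opening another. *Repacking* means moving items between active bins. Unless stated otherwise, algorithms in this paper are deterministic and do not repack.

We identify an item with its size. For a set $F$ of items, $s(F)$ is its total size, and $f(F)=\sum_{z\in F}f(z)$ for any function $f$. The *gap* of a bin is its unused capacity. The number of bins used by an algorithm $A$ is therefore
$$A(L)=s(L)+\text{the total gap of its bins}.\tag{1}$$

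**Resource augmentation and performance evaluation.** As in [5], we scale the model so that the algorithm keeps unit bins. Items have sizes in $(0,1/b]$, and $OPT(L)$ is the least number of bins of capacity $1/b$ that can hold them. The asymptotic competitive ratio of $A$ is
$$R_A^\infty(b)=\limsup_{n\to\infty}\ \sup\{A(L)/n : OPT(L)=n\}.$$
The algorithm may depend on $b$. The case $b=1$ is classical bin packing.

**Preliminaries.** The following sequences were introduced in [4]. Put $r_0=1/b$, and for $i\ge1$ put
$$t_i=\lfloor 1/r_{i-1}\rfloor+1,\qquad r_i=r_{i-1}-1/t_i .$$
We also write
$$\rho(b)=\sum_{i\ge1}\frac1{t_i-1},\qquad \beta_i=\frac1{t_i(t_i-1)},\qquad \sigma_i=\sum_{l\ge i}\beta_l .$$
The function $\rho$ is decreasing [4]. For $b=1$ the $t_i$ are $2,3,7,43,1807,\ldots$, and $\rho(1)=1.69103\ldots$.

**Lemma 1.** *For every $b\ge 1$ the following hold.*

*(i) For $i\ge1$, we have $\frac1{t_i}<r_{i-1}\le\frac1{t_i-1}$, $\ 0<r_i\le\beta_i$, and $t_{i+1}-1\ge t_i(t_i-1)$.*

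*(ii) $\rho(b)=\frac1b+\sigma_1$, and $\sigma_i\le \frac{r_{i-1}}{t_i-1}$ for $i\ge 1$.*

*(iii) If $b$ is rational, then $r_i=\beta_i=\frac1{t_{i+1}-1}$ for all sufficiently large $i$.*

**Proof.** Part (i) follows from the definitions, since $1/\beta_i$ is an integer. It gives $r_i\to0$, so $\sum_{l\ge i}1/t_l=r_{i-1}$. Together with $\frac1{t_l-1}=\frac1{t_l}+\beta_l$, this gives (ii).

Part (iii) is the usual argument for greedy unit fraction expansions. If $r_{i-1}=p/q$ in lowest terms and $p>1$, then $r_i=(pt_i-q)/(qt_i)$ has a smaller numerator. So some $r_{i-1}$ has the form $1/q$. Then $t_i=q+1$ and $r_i=\frac1{q(q+1)}$, and this pattern persists. □

**Previous work.** Lee and Lee [8] showed that $\rho(1)$ is a lower bound for bounded space algorithms, and that their Harmonic algorithms approach it as the number of active bins grows. Woeginger [10] obtained much faster convergence, including a ratio below $17/10$ with six active bins. Csirik and Johnson [3] proved that Best Fit has ratio $17/10$ already with two active bins; see Sgall [9] for a short analysis. Csirik and Woeginger [4] proved that every bounded space algorithm has $R_A^\infty(b)\ge\rho(b)$, and that this value can be approached. Next Fit, which has one active bin, was analyzed for all $b$ by Boyar, Epstein and Levin [1]. Chrobak, Sgall and Woeginger [2] studied two active bins under a different measure, in which the optimum is also restricted to bounded space.

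The closest results to ours use repacking. Galambos and Woeginger [6] attained $\rho(1)$ with three active bins and repacking, and Epstein and Kleiman [5] did the same for $\rho(b)$ and every $b\ge1$. It is observed in [5] that no known algorithm without repacking attains $\rho(1)$ with a finite number of active bins. We know of no published result that supplies such an algorithm, or that rules one out for three bins.

**Our results and organization of the paper.** Let $k(b)$ be the least number of active bins with which a deterministic algorithm without repacking attains $\rho(b)$. We prove three statements.

* $k(b)\le4$ for every real $b\ge1$ (Theorem 6).
* $k(b)=4$ for every rational $b\ge1$, and on a dense open subset of $[1,\infty)$ (Theorem 9 and Corollary 10). For these $b$, the three-bin results of [5, 6] require repacking.
* For every integer $N\ge20$, we have $k(b)=2$ on a subset of $[N,N+1)$ of measure at least $1-5/N$ (Theorem 13).

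The number of bins needed thus depends on the arithmetic of $b$. The excess over $\rho(b)$ in our lower bound is very small, and we do not determine the best ratio for three bins.

Section 2 defines the four-bin algorithm. Section 3 bounds its gaps, and Section 4 derives its ratio. Section 5 proves the lower bound and can be read directly after this introduction. Section 6 treats two bins.

## 2 The algorithm SBF$_4(b)$

**Classification of the items.** For $i\ge1$ let
$$B_i=\Big(\frac1{t_i},\frac1{t_i-1}\Big],\qquad E_i=\Big(\frac1{t_{i+1}-1},\frac1{t_i}\Big].$$
These intervals are disjoint and cover $(0,1/b]$. This is the partition of [5, 10], with the classes $C_i$ and $D_i$ merged into $E_i$. A *$B$-item* belongs to some $B_i$, and an *$E$-item* belongs to some $E_i$. An item is *huge* if it exceeds $1/2$. Huge items exist only if $t_1=2$, and then they are the items of $B_1$.

**Definition of the weights.** Following [9], we write the weight of an item as its size plus a *bonus* $v(z)$. In Sections 2–4 the bonus is
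$$v(z)=\begin{cases}\beta_i& z\in B_i,\\ \mu_i z& z\in E_i,\end{cases}
\qquad\text{where}\qquad
\mu_i=\begin{cases}5/8& t_i=2,\\ 3/8& t_i=3,\\ 1/t_i& t_i\ge4.\end{cases}\tag{2}$$
Taking $\mu_i=1/t_i$ throughout would give the weights of [5, 10]. Our analysis uses the two larger values. Note that $\mu_i\ge1/t_i$, that $\mu_i$ decreases with $i$, and that a huge item has bonus $1/2$.

**The split Best Fit algorithm.** Let BF$_2$ denote the two-bin Best Fit algorithm of [3]. It puts each item into the fullest active bin in which it fits. If there is none, it opens a new bin for the item, first closing the fuller active bin if two are active. Ties are broken arbitrarily.

The algorithm SPLIT BEST FIT, or SBF$_4(b)$, runs two independent copies of BF$_2$:

(1) Every $B$-item is given to the first copy.

(2) Every $E$-item is given to the second copy.

It has four active bins and never moves an item.

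## 3 Bounding the gaps

We show that the bonuses pay for the gaps. Paying for the gap of one bin with items of a later bin is a standard idea for First Fit and Best Fit [7, 9]. Here it must work for infinitely many size classes at once. We first describe an arbitrary run of BF$_2$.

Two simultaneously active bins have total load above 1, since the first item of the younger bin did not fit into the older one. Hence every closed bin has gap below $1/2$. An *opener* is an item whose arrival causes a bin to be closed. It is *regular* if the bin that stays active has load above $1/2$, and *irregular* otherwise. An irregular opener is huge.

Let $x$ and $x'$ be consecutive regular openers. The corresponding *phase* starts when $x$ is packed into a new bin, and ends with the closing caused by $x'$. Let $a$ be the smallest gap of a bin closed in this phase.

**Lemma 2.** *For every phase there is a set $F\ni x$ of items, packed into the bin of $x$ during the phase, with the following properties. Put $F'=(F\setminus\{x\})\cup\{x'\}$. All items of $F\cup F'$ exceed $a$, we have $s(F)\le1-a$, and at least one of these alternatives holds:*

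*(I) some $w\in F'$ satisfies $s(F)+\min\{w,\frac12\}>1$;*

*(II) $x$ is huge and $a<\frac14$.*

**Proof.** Let $X$ be the bin of $x$, and call the other active bin its *partner*. Initially the partner has load above $1/2$. At an irregular opener, the surviving bin has load at most $1/2$, so it is $X$, and the new partner contains a huge item. Thus $X$ stays active until $x'$ arrives, and its partner always has load above $1/2$.

Every bin that is active in the phase has gap at least $a$ throughout the phase. Indeed, it is either closed in the phase, or it survives the last closing and is then no fuller than the bin closed. Consequently, an item that fails to fit into one of these bins exceeds $a$. This applies to $x$ and $x'$.

Let $y$ be the first item of the phase that goes into $X$ although it fits into the partner. Let $F$ be the contents of $X$ just before $y$ arrives, or at the end of the phase if there is no such $y$. All items of $F$ exceed $a$, and $s(F)\le1-a$. If $y$ does not exist, then $s(F)>1/2$ because $x'$ is regular, and (I) holds with $w=x'$.

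Suppose that $y$ exists. Let $Y$ be the partner when $y$ arrives, and let $u<1/2$ be its gap at that time. The Best Fit rule gives $1-s(F)\le u$, so $s(F)>1/2$. Hence no irregular opener follows the last item of $F$ in this phase. It follows that this item did not fit into $Y$, and so it exceeds $u$. If it is not $x$, it can serve as $w$ in (I).

In the remaining case $F=\{x\}$, and $x$ is huge. If $Y$ receives nothing in the rest of the phase, then $x'>u$, and (I) holds with $w=x'$. Otherwise let $z$ be the first item that $Y$ receives after $y$. At that time $X$ is strictly fuller than $Y$, so $z$ does not fit into $X$, and $z>a$. Also $a\le u-z$. Therefore $2a<u<1/2$, which is (II). □

We split each bonus into two nonnegative parts, $v=v^++v^-$. For items that are not huge we always take $v^+=v^-=v/2$. The *credit* of a phase is
$$V=v^+(F)+v^-(F').$$

**Lemma 3.** *Let $v$ be any nonnegative bonus function that is at least $1/2$ on huge items. If $V\ge a$ in every phase of the run of BF$_2$ on $L$, then $\mathrm{BF}_2(L)\le s(L)+v(L)+2$.*

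**Proof.** A phase with $k$ irregular openers closes $k+1$ bins, of total gap at most $a+k/2$. This is covered by its credit and the bonuses of these openers. Outside the phases, every closing except at most one is caused by an irregular opener, whose bonus covers the gap.

No bonus is used twice. The sets $F$ are pairwise disjoint, so are the sets $F'$, and none of them contains an irregular opener. The exceptional closed bin and the bins active at the end have total gap below 2. Now apply (1). □

Two consequences of alternative (I) will be used repeatedly. For a positive integer $q$, put $c^+(z)=\lceil qz\rceil$ and $c^-(z)=\lceil q\min\{z,\frac12\}\rceil$. By integrality, (I) gives
$$c^+(F)+c^-(w)\ge q+1.\tag{3}$$
Since $|F|=|F'|$ and $c^-\ge1$, it follows that
$$\sum_{z\in F}\Big(c^+(z)-\frac12\Big)+\sum_{z\in F'}\Big(c^-(z)-\frac12\Big)\ \ge\ c^+(F)+c^-(w)-1\ \ge\ q.\tag{4}$$

**Theorem 4.** *For every $b\ge1$, the algorithm SBF$_4(b)$ uses at most $s(L)+v(L)+4$ bins, where $v$ is given by (2).*

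**Proof.** By Lemma 3, it suffices to prove the next two claims.

**Claim 1.** *In the copy that packs the $E$-items, $V\ge a$ in every phase.*

**Proof.** No item is huge, so (I) holds. Let $E_i$ contain the smallest item of $F\cup F'$, and put $t=t_i$. Then $a<1/t$. We show that every $z\in F\cup F'$ satisfies
$$v(z)\ge(2\lceil tz\rceil-1)\,\frac at.\tag{5}$$
The claim then follows from (4) with $q=t$.

For $z\in E_i$ we have $\lceil tz\rceil=1$ and $v(z)\ge z/t>a/t$. Now let $z\in E_k$ with $k<i$, so that $z>\frac1{t-1}$. If $t_k=2$, then $t\ge4$, since $E_k$ is nonempty. If $t_k=3$, then $t\ge7$. If $t_k\ge4$, then $t\ge3t_k$. In all three cases
$$\mu_k\ge\max\Big\{\frac{3(t-1)}{t^2},\ \frac5{2t}\Big\}.$$
Put $c=\lceil tz\rceil\ge2$. If $c=2$, the first bound gives $v(z)\ge3/t^2$. If $c\ge3$, the second gives $v(z)\ge\frac{5(c-1)}{2t^2}\ge\frac{2c-1}{t^2}$. Since $a<1/t$, this proves (5). □

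For a huge item we use the split
$$(v^+,v^-)=\begin{cases}(5/12,\ 1/12)& t_2=3,\\ (7/24,\ 5/24)& t_2\ge4.\end{cases}$$

**Claim 2.** *In the copy that packs the $B$-items, $V\ge a$ in every phase.*

**Proof.** Under (II) we have $V\ge v^+(x)\ge7/24>a$. So assume (I). Let $B_i$ contain the smallest item of $F\cup F'$, and put $m=t_i-1$. If $m=1$, then $x$ and $x'$ are huge, and $V\ge1/2>a$.

Let $m\ge2$, and define $c^\pm$ using $q=m$. We have $a<1/m$ and $\beta_i=\frac1{m(m+1)}$. Items of $B_i$ satisfy
$$c^\pm(z)=1,\qquad v^\pm(z)=\Big(c^\pm(z)-\frac12\Big)\beta_i.\tag{6}$$
We assert that items $z\in B_k$ with $k<i$ satisfy
$$v^\pm(z)\ge\Big(c^\pm(z)+\frac12\Big)\beta_i,\tag{7}$$
with one exception: if $m=2$ and $z$ is huge, then for the minus sign (6) holds instead.

⋄ *$z$ is not huge.* Then $c^\pm(z)\le\lceil m/2\rceil$. The integer $1/\beta_k$ is even, and it is at most $m$ by Lemma 1(i). Therefore
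$$\frac{2c^\pm(z)+1}{\beta_k}\le2\lfloor m/2\rfloor\,\big(2\lceil m/2\rceil+1\big)\le m(m+1),$$
which is (7).

⋄ *$z$ is huge and $m=2$.* Then $t_2=3$, $\beta_i=1/6$, $c^+(z)=2$ and $c^-(z)=1$. The assertion holds with equality.

⋄ *$z$ is huge and $m\ge3$.* For the plus sign, the right side of (7) is at most $\frac{m+1/2}{m(m+1)}\le\frac7{24}$. For the minus sign it equals $\frac{\lceil m/2\rceil+1/2}{m(m+1)}$. This is at most $5/24$ for $m\ge3$, and at most $1/12$ for $m\ge6$. If $t_2=3$, then $m\ge3$ implies $m\ge6$. So (7) holds for both splits.

By (4), we now have $V\ge m\beta_i=\frac1{m+1}$. If (7) applies to at least one term of $V$, then even $V\ge(m+1)\beta_i=1/m>a$. Otherwise all items of $F$ lie in $B_i$, and $c^-(w)=1$. Then (3) gives $|F|\ge m$, and so $a\le1-s(F)<\frac1{m+1}\le V$. □

This completes the proof of Theorem 4. □

## 4 The asymptotic competitive ratio of SBF$_4(b)$

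We check that the two enlarged values of $\mu_i$ do not increase the largest weight of an optimal bin.

**Lemma 5.** *For the bonus (2), every set of items of total size at most $r_{i-1}$ has total bonus at most $\sigma_i$.*

**Proof.** We first show that $\mu_ir_{i-1}\le\sigma_i$. For $t_i\ge4$ the left side is at most $\beta_i$. Otherwise put $T=t_{i+1}$. It suffices to verify that
$$\mu_i\Big(\frac1{t_i}+\frac1{T-1}\Big)\le\beta_i+\frac1{T(T-1)}.$$
For $t_i=2$ this reads $3T^2-13T+16\ge0$, which always holds. For $t_i=3$ it reads $(T-4)(T-6)\ge0$, which holds because $T\ge7$.

Now use induction on the number of items, for all $i$ simultaneously. If some item exceeds $1/t_i$, it lies in $B_i$, and the other items have total size below $r_i$. The total bonus is then at most $\beta_i+\sigma_{i+1}=\sigma_i$.

Otherwise every item lies in some $E_l$ with $l\ge i$, or in some $B_l$ with $l>i$. Its bonus per unit of size is at most $\mu_l\le\mu_i$ in the first case, and at most $\frac1{t_l-1}\le\mu_i$ in the second. The total bonus is at most $\mu_ir_{i-1}\le\sigma_i$. □

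**Theorem 6.** *For every real $b\ge1$, the algorithm SBF$_4(b)$ uses at most $\rho(b)\,OPT(L)+4$ bins. Its asymptotic competitive ratio is exactly $\rho(b)$.*

**Proof.** By Lemma 5 with $i=1$, the size plus the bonus of each optimal bin is at most $1/b+\sigma_1=\rho(b)$. Theorem 4 gives the upper bound. The matching lower bound is that of [4]. □

## 5 A lower bound for three active bins

The idea is as follows. To attain $\rho(b)$, an algorithm must at times keep items just below $1/t_j$ apart from items just above $1/t_j$. This occupies two bins, and the adversary can choose when to interrupt. It interrupts a stream of small items when two bins are nearly full, and switches to larger items. It interrupts the larger items when two bins are nearly empty. The third bin can recover only part of the resulting loss. Items on both sides of a unit fraction also appear in the classical bad examples for First Fit and Best Fit [7].

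**Items and prices.** Fix a rational $b\ge1$ and an algorithm with three active bins. We may assume that it closes bins only after seeing an item and before packing it, since any closing can be postponed to the next such moment.

By Lemma 1(iii), we can choose $i$ such that $t_i\ge43$ and $r_j=\beta_j=\frac1{t_{j+1}-1}$ for $j\in\{i,i+1\}$. Write
$$t=t_i,\qquad T=t_{i+1},\qquad \beta=\beta_i=\frac1{T-1},\qquad \eta_j=r_j^3 .$$
For $j\in\{i,i+1\}$ and the integer $M=1/r_j$, Lemma 1(ii) gives
$$\frac1{M(M-1)}\ge\frac1{M^2}+\frac1{M^3}\ge\sigma_{j+1}+\eta_j.\tag{8}$$

Let $\varepsilon>0$ be sufficiently small in terms of $b$ and $i$. The constants in $O(\varepsilon)$ depend only on $b$ and $i$. The first part of the input consists of the following items, where $j\in\{i,i+1\}$. Each has a *price*.

| Item | Size | Price |
|---|---|---|
| long $j$-item | $1/t_j+t_j\varepsilon$ | $\beta_j$ |
| short $j$-item | $1/t_j-\varepsilon$ | $\beta_j-\eta_j$ |
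| adjusting item | in $[\frac2{3t},\frac1t]$ | $\beta$ |

The *score* is the total gap of the closed bins minus the total price of the items released. The *balance* of a bin over a period is its contribution to the change in score. That is, it is the gap of the bin if it is closed in the period (and zero otherwise), minus the prices of the items it receives in the period.

**The separation procedure.** For $j\in\{i,i+1\}$ and $1\le n\le t_j-1$, we define a procedure $\mathrm{Sep}(j,n)$. A bin is *new* if it was opened during the current call. It is *ready* if it is new, active, and holds exactly $n$ items. The procedure repeats two steps.

(1) If some ready bin contains only short items, release a long $j$-item. Otherwise release a short $j$-item.

(2) If two bins are ready after this item is packed, stop. The call *succeeds*.

If there is no success within $K_j=t_j(6/\eta_j+6)$ items, the call stops and *fails*.

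**Lemma 7.** *From any initial state, a call of $\mathrm{Sep}(j,n)$ has the following properties.*

*(i) Every new bin closed during the call has balance at least $-O(\varepsilon)$.*

*(ii) The score changes by at least $-\frac6{t_j-1}-O(\varepsilon)$.*

*(iii) If the call fails, the score increases by at least 2.*

**Proof.** Put $\tau=t_j$. No bin can receive more than $\tau$ items during the call. Any $\tau$ items that include a long one have total size at least $1+\varepsilon$. By Step (1), a new bin containing only short items never has more than $n$ items. Hence each new bin has at most $\tau-1$ items. Its gap is at least $1/\tau-\tau^2\varepsilon$, and its items have total price at most $(\tau-1)\beta_j=1/\tau$. This proves (i).

At most six other bins are involved: those active at the start or at the end of the call. Each has balance at least $-\tau\beta_j=-\frac1{\tau-1}$. Since $K_j$ does not depend on $\varepsilon$, (ii) follows.

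Suppose that the call fails. At least $K_j/\tau$ bins received items, so at least $6/\eta_j$ new bins were closed. Call such a bin *perfect* if it holds $\tau-1$ long items. An imperfect one has total price at most $1/\tau-\eta_j$, and so has balance at least $\eta_j-O(\varepsilon)$.

Consider the step in which a perfect bin receives its $n$-th item. This item is long, so before the step there was a ready bin containing only short items. After the step the perfect bin is ready. Since the call did not succeed, the bin of short items was closed in this very step. This assigns distinct imperfect bins to distinct perfect bins.

There are therefore at least $3/\eta_j$ imperfect bins. The score increases by at least $3-\frac6{\tau-1}-O(\varepsilon)\ge2$. □

**Lemma 8.** *From any state, the adversary can increase the score by at least $\beta/2$ by releasing at most $K=K_i+K_{i+1}+3$ items.*

**Proof.** We describe a *round* of three stages. Since $t\ge43$, we have $\frac1{3t}\ge14\beta$.

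*Stage 1.* Let $n$ be the least integer with $1-\frac nT<\frac2{3t}$. Then $1\le n\le T-1$. Run $\mathrm{Sep}(i+1,n)$. If it fails, we are done by Lemma 7(iii).

Otherwise the score has changed by at least $-6\beta-O(\varepsilon)$. There are two ready bins $P$ and $Q$, each with gap $1-n/T\pm O(\varepsilon)$. Since $1/T<\beta$, both gaps lie in
$$\Big[\frac2{3t}-\beta,\ \frac2{3t}\Big).$$
None of the later items of the round fits into $P$ or $Q$. Let $R$ be the third active bin, if there is one, and let $g$ be its gap.

*Stage 2.* Skip this stage if $R$ does not exist or $g<3/t$. Otherwise choose $z\in[\frac2{3t},\frac1t]$ and an integer $k$ such that
$$g-3z=\frac kt-t\varepsilon .$$
This is possible because $3z$ ranges over an interval of length $1/t$. We have $1\le k\le t-1$. Release three adjusting items of size $z$, ending the round as soon as the algorithm closes a bin.

If it does, that bin is $P$, $Q$ or $R$, and $R$ has received at most two of these items. So the closed bin has gap at least $\frac2{3t}-\beta$. The round gains at least $\frac2{3t}-10\beta-O(\varepsilon)\ge\beta/2$. If no bin is closed, all three items go into $R$, whose gap becomes $k/t-t\varepsilon$.

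*Stage 3.* Run $\mathrm{Sep}(i,1)$. If it fails, the round gains at least $2-9\beta-O(\varepsilon)\ge\beta/2$. Suppose that it succeeds. We bound the balances over Stages 2 and 3 together.

⋄ Each of $P$ and $Q$ has balance at least $\frac2{3t}-\beta$ if it is closed, and zero otherwise.

⋄ If $R$ exists and Stage 2 was skipped, then $R$ receives at most three items. If Stage 2 was performed, then $R$ receives at most $k-1$ items in Stage 3, because $k(1/t-\varepsilon)>k/t-t\varepsilon$. These have total price at most $1/t$ and leave a gap of at least $1/t-O(\varepsilon)$. In both cases the balance of $R$ is at least $-3\beta-O(\varepsilon)$ if it is closed, and at least $-3\beta-1/t$ otherwise.

⋄ The two ready bins hold one item each, so their total balance is at least $-2\beta$.

⋄ Any other bin opened in Stage 3 has balance at least $-O(\varepsilon)$ if it is closed. Otherwise its balance is at least $-1/t$, since it holds at most $t-1$ items.

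Apart from the two ready bins, at most one bin is still active. If it is $P$ or $Q$, the whole round gains at least
$$-6\beta+\Big(\frac2{3t}-\beta\Big)-3\beta-2\beta-O(\varepsilon)=\frac2{3t}-12\beta-O(\varepsilon).$$
Otherwise both $P$ and $Q$ are closed, and the round gains at least
$$-6\beta+2\Big(\frac2{3t}-\beta\Big)-3\beta-2\beta-\frac1t-O(\varepsilon)=\frac1{3t}-13\beta-O(\varepsilon).$$
Both quantities are at least $\beta-O(\varepsilon)\ge\beta/2$. □

It remains to justify the prices. We complete every item to an optimal bin, and present the added items in batches as in [4, 8].

**Theorem 9.** *For every rational $b\ge1$ there are $\gamma,\delta>0$ with the following property. For every $b'\in[b,b+\delta]$, every deterministic on-line algorithm $A$ with three active bins and no repacking satisfies*
$$R_A^\infty(b')\ge\rho(b)+\gamma/2\ge\rho(b')+\gamma/2 .$$

**Proof.** All sequences in this proof are those of $b$. Put $\gamma=\beta/(2K)$. Choose $d\ge i+1$ with $\sigma_{d+1}\le\gamma/4$. Then fix $\varepsilon$ so small that Lemma 8 holds, $(T+1)\varepsilon\le r_d$, and $\varepsilon\le\gamma/4$. Put $\zeta=\varepsilon/(2d)$, and define $\delta$ by $\frac1{b+\delta}=\frac1b-\frac\varepsilon4$. None of these choices depends on $A$.

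Play any number of rounds, and let $\ell$ be the number of items released. By Lemma 8, the score is at least $\gamma\ell$.

We give each of these items at most $d$ *companions*. Every companion has size $1/q+\zeta$ for some integer $q\ge2$, and we define its *value* to be $\frac1{q(q-1)}$.

⋄ A long $j$-item gets the companions $1/t_l+\zeta$ for $l\le d$, $l\ne j$. An adjusting item is treated like a long $i$-item. The group has total size at most $1/b-r_d+T\varepsilon+d\zeta\le1/b-\varepsilon/2$. The price and the values sum to $\sigma_1-\sigma_{d+1}\ge\sigma_1-\gamma/4$.

⋄ A short $j$-item gets the companions $1/t_l+\zeta$ for $l<j$, and one companion $r_j+\zeta$. The group has total size $1/b-\varepsilon+j\zeta\le1/b-\varepsilon/2$. By (8), the price and the values sum to at least $\sigma_1$.

Add one *filler* item to each group to make its size exactly $1/b'$. After the rounds, release the companions in at most $d+2$ batches of equal items, and then release the fillers. The resulting list $L$ is a legal input for $b'$, with $OPT(L)=\ell$ and $s(L)=\ell/b'$.

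Consider a batch of items of size $1/q+\zeta$. A bin that is opened and closed within the batch holds some number $h\le q-1$ of items. Its gap is at least
$$\frac1q-h\zeta\ge h\Big(\frac1{q(q-1)}-\zeta\Big).$$
At most six other bins receive items of this batch, and these items have total value at most $6/q\le3$.

Adding these gaps to those of the bins closed during the rounds, and using (1), we obtain
$$A(L)\ge\ell\Big(\frac1{b'}+\gamma+\sigma_1-\frac\gamma4-d\zeta\Big)-3(d+2)\ge\ell\Big(\rho(b)+\frac\gamma2\Big)-3(d+2).$$
Since $\ell$ can be made arbitrarily large, the first inequality of the theorem follows. The second holds because $\rho$ is decreasing. □

For $b=1$ we may take $t=43$ and $T=1807$. Then $K<4\cdot10^{23}$, and the bound exceeds $\rho(1)+10^{-28}$. We have not tried to optimize this constant. Theorems 6 and 9 together give the main result.

**Corollary 10.** *We have $k(b)=4$ for every rational $b\ge1$, and for every $b$ in a dense open subset of $[1,\infty)$.*

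## 6 Two active bins for most large values of $b$

Inequality (8) used the fact that $r_j$ attains its largest possible value $\beta_j$. We now show that for $b\ge20$, two bins suffice whenever the remainders stay slightly below this value, namely when
$$r_{i+1}\le\Big(1-\frac4{t_i-1}\Big)\beta_{i+1}\qquad\text{for all }i\ge1.\tag{9}$$
Throughout this section $b\ge20$. So all $t_i\ge21$, and no item is huge.

**Definition of the weights.** An item has *level $i$* if it lies in $(r_i,r_{i-1}]$. Put $\kappa_i=\frac1{t_i-1}$. We replace (2) by
$$v(z)=\begin{cases}\beta_{i+1}+\kappa_i(z-r_i)& r_i<z\le\frac2{3t_i},\\[2pt] \kappa_i\min\{z,1/t_i\}& \frac2{3t_i}<z\le r_{i-1}.\end{cases}\tag{10}$$
Lemma 1(i) gives $r_i/t_{i+1}\le\beta_{i+1}\le r_i/(2t_i)$. This implies, for every $i\ge1$,
$$v(z)\le\kappa_iz\quad\text{if }z\le r_{i-1},\qquad\qquad v(z)\ge\beta_{i+1}+\frac{z-r_i}{t_i}\quad\text{if }z>r_i.\tag{11}$$
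The first bound is immediate. For the second, note that its right side is at most $z/t_i$. On level $i$, it is clear on the first branch of (10), and on the second branch $v(z)\ge z/t_i$. On a level $k<i$, the bound just proved for $k$ gives $v(z)\ge z/t_{k+1}\ge z/t_i$.

**Lemma 11.** *Let $\Delta\ge0$. Every finite set of items that are each at most $r_{i-1}$, and have total size at most $r_{i-1}+\Delta$, has total bonus (10) at most $\sigma_i+2\kappa_i\Delta$.*

**Proof.** We use induction on the number of levels from $i$ to that of the smallest item. The empty set is trivial. If $\Delta\ge r_i$, then by (11) the bonus is at most
$$\kappa_i(r_{i-1}+\Delta)=\beta_i+\kappa_i(r_i+\Delta)\le\beta_i+2\kappa_i\Delta.$$

Let $\Delta<r_i$. If some item $z$ lies in $(r_i,\frac2{3t_i}]$, its bonus is $\kappa_iz-(\kappa_ir_i-\beta_{i+1})$. The total bonus is then at most
$$\kappa_i(r_{i-1}+\Delta)-\kappa_ir_i+\beta_{i+1}=\beta_i+\beta_{i+1}+\kappa_i\Delta .$$

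Otherwise there is at most one item of level $i$, since the total size is below $1/t_i+2r_i\le\frac4{3t_i}$. Let $y$ be the minimum of its size and $1/t_i$, with $y=0$ if there is no such item. The other items are each at most $r_i$, and their total size is at most $r_i+(\Delta+1/t_i-y)$. By induction and $2\kappa_{i+1}\le\kappa_i$, the total bonus is at most
$$\kappa_iy+\sigma_{i+1}+\kappa_i(\Delta+1/t_i-y)=\sigma_i+\kappa_i\Delta.\qquad\square$$

**Lemma 12.** *If $b\ge20$ satisfies (9), then with the bonus (10) every phase of BF$_2$ has $V\ge a$.*

**Proof.** Alternative (I) of Lemma 2 holds. We may assume that $a>0$. Put $n=|F|$. Since $na<s(F)\le1-a$, we have $(n+1)a<1$.

We need two estimates. First, let $p,\lambda,c\ge0$, and suppose that $v(z)\ge p+\lambda\max\{z-c,0\}$ on $F\cup F'$. Keeping the second term only for the items of $F$ and for $w\in F'$, we get
$$V\ge np+\frac\lambda2\big(1-(n+1)c\big).\tag{12}$$

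Second, for $j\ge2$, condition (9) gives
$$1-(t_j-1)r_{j-1}=\frac1{t_j}-(t_j-1)r_j\ge\frac4{(t_{j-1}-1)t_j}\ge4t_{j-1}\beta_j .$$
Also $r_{j-1}\ge2t_{j-1}\beta_j$. Together these yield
$$\frac{1-(n+1)r_{j-1}}{2t_{j-1}}\ge(t_j-n)\beta_j\qquad\text{whenever }j\ge2\text{ and }n\le t_j-2.\tag{13}$$

Choose $i$ with $r_i\le a<r_{i-1}$, and put $t=t_i$. We distinguish three cases.

⋄ *$a>\frac2{3t}$.* Put $p=\min\{\kappa_ia,\beta_i\}$. Every item larger than $a$ has bonus at least $p$. If $n\ge t-1$, then $a<1/t$, and so $V\ge np\ge a$.

Let $n\le t-2$. Since $s(F)+w>1$, some item exceeds $\frac1{t-1}\ge r_{i-1}$, so $i\ge2$. By (11), we may use (12) with $c=r_{i-1}$ and $\lambda=1/t_{i-1}$. With (13) this gives
$$V\ge np+(t-n)\beta_i\ge tp=\min\Big\{\frac{ta}{t-1},\frac1{t-1}\Big\}\ge a.$$

⋄ *$4r_i\le a\le\frac2{3t}$.* By (11), every $z>a$ has $v(z)\ge\frac{3z}{4t}$. Since $s(F)>1-1/b$ and $x\le1/b$,
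$$V\ge\frac3{4t}\Big(s(F)-\frac x2\Big)\ge\frac3{4t}\Big(1-\frac3{2b}\Big)\ge\frac2{3t}\ge a.$$

⋄ *$r_i\le a<4r_i$.* By (11), we may use (12) with $p=\beta_{i+1}+(a-r_i)/t$, $c=a$ and $\lambda=1/t$. If $n\le2t$, then $V\ge\frac{1-(2t+1)a}{2t}\ge a$, because $(4t+1)a\le\frac{4(4t+1)}{t(t-1)}\le1$.

Let $n\ge2t+1$. From $(n+1)a<1$ and $a>1/t_{i+1}$ we get $n\le t_{i+1}-2$. So (12) and (13) give
$$V\ge n\beta_{i+1}+\frac{1-(n+1)r_i}{2t}+\frac{n-1}{2t}(a-r_i)\ge\frac1{t_{i+1}-1}+a-r_i\ge a.\qquad\square$$

**Theorem 13.** *If $b\ge20$ satisfies (9), then $\mathrm{BF}_2(L)\le\rho(b)\,OPT(L)+2$ for every list $L$, and $k(b)=2$. For every integer $N\ge20$, the values $b\in[N,N+1)$ that violate (9) form a set of Lebesgue measure at most $5/N$.*

**Proof.** Lemmas 3 and 12 give $\mathrm{BF}_2(L)\le s(L)+v(L)+2$. Lemma 11 with $i=1$ and $\Delta=0$ gives $s(L)+v(L)\le\rho(b)\,OPT(L)$.

One active bin does not suffice, by the usual example for Next Fit (cf. [1]). Alternate items of size $1/b$ with groups of tiny items of total size slightly above $1-2/b$. No two of the large items can share a bin, so the ratio is at least $\frac1{b-1}$. By Lemma 1(ii), $\rho(b)\le\frac1b\big(1+\frac1{\lfloor b\rfloor}\big)<\frac1{b-1}$.

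For the last statement, choose $r_0$ uniformly in $(\frac1{N+1},\frac1N]$. Conditionally on $t_1,\ldots,t_j$, the remainder $r_j$ is uniform on $(0,\beta_j]$. This follows by induction, because $1/\beta_j$ is an integer and so $(0,\beta_j]$ is a disjoint union of intervals $(\frac1q,\frac1{q-1}]$.

Hence, given $t_1,\ldots,t_{i+1}$, the $i$-th inequality in (9) fails with probability $\frac4{t_i-1}\le4N^{-i}$. The probability that any of them fails is at most $\frac4{N-1}$. The interval of $r_0$ has length $\frac1{N(N+1)}$, and the map $r_0\mapsto b=1/r_0$ stretches lengths by a factor of at most $(N+1)^2$. The exceptional values of $b$ therefore have measure at most $\frac{4(N+1)}{N(N-1)}\le\frac5N$. □

We leave open whether $k(b)=3$ for some $b$.
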